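\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\newtheorem{fct}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Deg}{\operatorname{Deg}}

\begin{document}

\title{Exact Sizes of Light Constant Weight Codes with Applications to Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On how many labelings of $n$ data, $w$ of them positive, can one learning algorithm make at most $W$ errors in leave-pair-out cross-validation? Pahikkala et al.\ identified this number with the maximal size $L(W,n,w)$ of a $W$-light constant weight code, determined it for weights one and two, and bounded it for larger weights. We prove that, for every weight $w$ and all $n\geq n_0(w)$,
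\[
L(W,n,w)=\left\lfloor\frac{k(k+1)}{2(kw-W)}\binom{n}{w-1}\right\rfloor,\qquad k=\left\lfloor\frac{2W}{w}\right\rfloor+1,
\]
for every $W<w(n-w)/2$ such that $w$ does not divide $2W$. There is no congruence condition on $n$, and the condition on $W$ cannot be dropped. If $W$ is at least a constant times $w^2$, a length polynomial in $w$ suffices. The right side is an upper bound for all parameters. For $w\leq n/2$ and $n\to\infty$ it is tight within a factor $2+o(1)$, and it is asymptotically exact if $w/n\to0$ or $W/w\to\infty$. As an application, we obtain explicit $p$-values and nearly optimal critical values that hold for all learning algorithms.
\end{abstract}

\section{Introduction}

A good cross-validation result is evidence of learning only if it would be unlikely with randomly assigned labels. In \textbf{leave-pair-out cross-validation} (LPOCV), each pair consisting of a positive and a negative datum is held out in turn, and the learning algorithm has to decide which is which. The fraction of correct decisions estimates the area under the ROC curve (AUC). In this paper, we ask how likely a small number of LPOCV errors can be under random labels when nothing is assumed about the algorithm.

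\citet{pahikkala} turned this into a problem of coding theory. The labelings of $n$ data with $w$ positives are the vertices of the \textbf{Johnson graph} $J(n,w)$, and two labelings are adjacent if they differ by swapping a positive and a negative. When the swapped pair is held out, the two labelings give the same training data, so a decision that is right for one is wrong for the other. An algorithm therefore orients the graph, and its number of errors on a labeling is the outdegree of that vertex. A set of vertices that all have outdegree at most $W$ in some orientation is a \textbf{$W$-light constant weight code}. If $L(W,n,w)$ is the maximal size of such a code, then $L(W,n,w)/\binom nw$ is the worst-case probability of at most $W$ errors.

By symmetry we may assume that $w\leq n/2$. \citet{pahikkala} give the exact value of $L$ for $w=1$ and $w=2$. For larger weights, they extend the construction of \citet{boserao} and \citet{grahamsloane} and the recursive bound of \citet{johnson}. With the recursion iterated down to weight two, their results read
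\begin{equation}\label{old}
\frac{1}{n-2W}\binom nw\leq L(W,n,w)\leq\frac{W+1}{n-w+1}\binom nw ,
\end{equation}
where the left inequality requires $n\geq4W$. We know of no later improvement for $W>0$. The two sides differ by a factor of order $W$, and neither is informative once $W\geq n$, although the problem is nontrivial up to $W=w(n-w)/2$.

Our main result, Theorem~\ref{exact}, is the exact formula displayed in the abstract. For each $w\geq3$ it holds for all sufficiently large $n$, simultaneously for all nontrivial $W$ with $w\nmid2W$. Theorem~\ref{asymptotic} complements it with an asymptotic estimate that covers every $W$ and every class proportion.

\begin{example}\label{introexample}
With three positives and one error, (\ref{old}) places $L(1,n,3)$ between $n(n-1)/6$ and $n(n-1)/3$. We show that it equals $\lfloor n(n-1)/4\rfloor$ for all large $n$. With $100$ positives and $100$ negatives, (\ref{old}) allows one to reject random labeling at level $0.05$ after at most $4$ errors. Our bounds allow $202$ errors, and they show that no threshold valid for all algorithms can allow $250$.
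\end{example}

The upper bound is a short count, which extends the argument of \citet{pahikkala} for weight two. The difficulty is to attain it. We first need a family of $w$-sets of a prescribed size that covers all $(w-1)$-sets equally often, up to a difference of one. Such families are related to the optimal and well balanced designs of \citet{colbournling} and \citet{bermond}, and to the almost Steiner systems of \citet{ferber}. They span the fewest possible edges of the Johnson graph (see \citet{kupavskii} for this minimization problem in generalized Johnson graphs). Having few edges is not enough for lightness, however. The edges must be shared out so that no code word receives more than $W$, and at the extremal size there are fewer than $kw$ units of spare capacity in the whole code. We achieve this by expansion when $W$ is large and by local trades when $W$ is small. Only the latter case relies on a deep result, the decomposition theorem of \citet{gklo}.

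Section~\ref{prelim} fixes the notation and states the results we quote. Section~\ref{analysis} contains the theorems and their proofs. Section~\ref{critical} derives the consequences for significance testing, and Section~\ref{disc} discusses what remains open.

\section{Preliminaries}\label{prelim}

We set up the terminology in Section~\ref{notation} and collect three known results in Section~\ref{known}.

\subsection{Notation and Basic Definitions}\label{notation}

We identify a word with its support in a set of $n$ \textbf{points}. Sets of $w$, $w-1$ and $w-2$ points are called \textbf{blocks}, \textbf{faces} and \textbf{ridges}, respectively, and $N=\binom n{w-1}$ is the number of faces. Two distinct blocks are adjacent in $J(n,w)$ if they share a face. For a family $C$ of blocks, the \textbf{degree} $d_C(T)$ of a face $T$ is the number of blocks of $C$ containing it, and $e(C)$ is the number of adjacent pairs in $C$. Thus
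\begin{equation}\label{counts}
\sum_Td_C(T)=w|C|,\qquad\sum_T\binom{d_C(T)}2=e(C).
\end{equation}

\begin{definition}[Balanced family]
A family of blocks is $k$-balanced if every face has degree $k$ or $k+1$.
\end{definition}

For $x=j-1+\theta$, where $j\geq1$ is an integer and $0\leq\theta<1$, put
\begin{equation}\label{lambda}
\lambda(x)=\frac{j(j+1)}{j+1-\theta},\qquad\text{so that}\qquad j+\frac\theta2\leq\lambda(x)\leq j+\theta=x+1 .
\end{equation}
The function $\lambda$ is continuous and increasing on $[0,\infty)$. Given an integer $W\geq0$, we define integers $k$ and $r$ by
\[
2W=(k-1)w+r,\qquad0\leq r<w,
\]
and we write
\begin{equation}\label{Mdef}
\rho=\frac{k(k+1)}{2(kw-W)},\qquad M=M(W,n,w)=\rho N=\frac{\lambda(2W/w)}{n-w+1}\binom nw .
\end{equation}

\subsection{Orientations, Eigenvalues and Decompositions}\label{known}

Edges between a family and its complement can always be directed into the family. Hence the orientation theorem of \citet{hakimi} takes the following form.

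\begin{fct}\label{hakimi}
A family $C$ is $W$-light if and only if $e(S)\leq W|S|$ for all $S\subseteq C$. In particular, $C$ is $W$-light if each of its blocks has at most $2W$ neighbors in $C$.
\end{fct}

As $J(n,w)$ is regular of degree $w(n-w)$, we have $L(W,n,w)=\binom nw$ when $2W\geq w(n-w)$. Next, the smallest positive Laplacian eigenvalue of a Johnson graph on $n$ points is $n$ \citep[Section~9.1]{bcn}. We use this as follows.

\begin{fct}\label{gap}
Let $0<j<n$, and let $\phi$ be a real function with mean $\bar\phi$ on the vertices of $J(n,j)$. Then $\sum_{XY}(\phi(X)-\phi(Y))^2\geq n\sum_X(\phi(X)-\bar\phi)^2$, where the first sum is over the edges.
\end{fct}

For an $s$-uniform hypergraph $F$ and $0\leq i<s$, let $\Deg_i(F)$ be the greatest common divisor, over all $i$-sets $I$, of the number of edges containing $I$. In particular, $\Deg_0(F)=|F|$. The next fact is a special case of Theorem~1.1 of \citet{gklo}.

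\begin{fct}\label{gklo}
Fix a nonempty $s$-uniform hypergraph $F$ and an integer $b$, and let $n$ be sufficiently large. Let $G$ be obtained from the complete $s$-uniform hypergraph on $n$ points by deleting at most $b$ edges. If $\Deg_i(F)$ divides $\Deg_i(G)$ for all $0\leq i<s$, then the edges of $G$ can be partitioned into copies of $F$.
\end{fct}

\section{Combinatorial Analysis of Light Codes}\label{analysis}

In Section~\ref{capacity}, we prove the upper bound and state the theorems. In Section~\ref{balanced}, we construct balanced families, from which Sections~\ref{large} and~\ref{small} obtain optimal codes for large and small $W$, respectively. Section~\ref{proportions} treats arbitrary class proportions.

\subsection{The Maximal Size of a Light Code}\label{capacity}

\begin{proposition}\label{upper}
For all $0<w<n$ and $W\geq0$, we have $L(W,n,w)\leq M$. Moreover, a $k$-balanced family $C$ satisfies $e(C)\leq W|C|$ if and only if $|C|\leq M$.
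\end{proposition}

\begin{proof}
Every integer $d$ satisfies $(d-k)(d-k-1)\geq0$, that is, $\binom d2\geq kd-\binom{k+1}2$, with equality exactly for $d\in\{k,k+1\}$. Summing over the faces and using (\ref{counts}), we get
\begin{equation}\label{slack}
e(C)-W|C|\geq(kw-W)(|C|-\rho N),
\end{equation}
with equality exactly for $k$-balanced $C$. Since $kw>W$ and a $W$-light family has $e(C)\leq W|C|$, both claims follow.
\end{proof}

For $w=1$ and $w=2$, the bound $M$ equals $2W+1$ and $(W+1)n/2$, in agreement with the values in \citet{pahikkala}. Our main theorem concerns all larger weights.

\begin{theorem}\label{exact}
There are an absolute constant $n_1$ and numbers $n_0(w)$, depending only on $w$, with the following property. Let $w\geq3$, $2W<w(n-w)$ and $w\nmid2W$. Then
\[
L(W,n,w)=\left\lfloor\frac{k(k+1)}{2(kw-W)}\binom n{w-1}\right\rfloor
\]
in each of the following cases:
\begin{enumerate}
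\item[(a)] $n\geq n_0(w)$;
\item[(b)] $n\geq\max(n_1,w^{100})$ and $W\geq12800\,w^2$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{divisible}
The condition $w\nmid2W$ cannot be dropped. If $w\mid2W$, then $M=kN/w$, and $e(C)\leq W|C|$ can be rewritten as
\[
\sum_T(d_C(T)-k)^2\leq kw(M-|C|).
\]
Together with Fact~\ref{hakimi}, this shows that $L=M$ if and only if a simple $(w-1)$-$(n,w,k)$ design exists. The degrees of the $n-w+2$ faces through a ridge have an even sum. So if $k$ and $n-w$ are odd, every ridge lies in a face of degree other than $k$, and $M-L\geq\binom n{w-2}/(kw(w-1))$.
\end{remark}

\begin{theorem}\label{asymptotic}
As $n\to\infty$, uniformly over $1\leq w\leq n/2$ and $0\leq2W\leq w(n-w)$,
\[
L(W,n,w)\geq\frac{1-o(1)}n\,\lambda\!\left(\frac{2Wn}{w(n-w)}\right)\binom nw .
\]
Consequently $L\geq(1/2-o(1))M$, and $L=(1-o(1))M$ whenever $w/n\to0$ or $W/w\to\infty$.
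\end{theorem}

\subsection{Balanced Families from the Bose-Rao Construction}\label{balanced}

Throughout this subsection, $3\leq w\leq n^{1/100}$, the length $n$ exceeds a sufficiently large absolute constant $n_1$, and all implied constants are absolute. The integer $k$ is arbitrary in the range $0\leq k\leq n-w$. We call an integer $c$ \textbf{admissible} if
\[
k+\frac1{3w}\leq\frac{wc}N\leq k+1-\frac1{3w}.
\]
The \textbf{link} of a ridge $R$ in $C$ is the graph on the points outside $R$ in which $uv$ is an edge if $R\cup\{u,v\}\in C$. The degree of $u$ in the link is $d_C(R\cup\{u\})$.

\begin{definition}[Expanding family]
A family is expanding if, for every link and every partition of its vertices into sets $S$ and $S'$, at least $16w\min(|S|,|S'|)$ edges join $S$ to $S'$.
\end{definition}

Our aim is the following result.

\begin{proposition}\label{families}
For every admissible $c$ there is a $k$-balanced family of $c$ blocks. If $k\geq25600\,w$, it can be chosen to be expanding.
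\end{proposition}

Call a function $g$ on the faces \textbf{$\Delta$-bounded} if $\sum_{T\supset R}|g(T)|\leq\Delta$ for every ridge $R$. Averaging over the ridges then gives
\begin{equation}\label{average}
\sum_T|g(T)|\leq\frac{\Delta N}{n-w+2}\leq\frac{2\Delta N}n .
\end{equation}
Take $\Z_n$ as the set of points, and let $\sigma(X)$ be the sum of the elements of $X$. For $A\subseteq\Z_n$, let $C_A$ consist of the blocks with $\sigma(X)\in A$. The $n$ \textbf{classes} $C_{\{a\}}$ are the codes of \citet{boserao} and \citet{grahamsloane}. No two blocks of a class share a face.

\begin{fct}\label{classes}
Let $\delta_A(T)=|\{t\in T:\sigma(T)+t\in A\}|$. Then $d_{C_A}=|A|-\delta_A$, and $\delta_A$ is $w|A|$-bounded.
\end{fct}

\begin{proof}
For $a\in A$, the point $a-\sigma(T)$ extends $T$ to a block unless it lies in $T$. For $T=R\cup\{v\}$, the equation $\sigma(T)+t=a$ has at most one solution $v$ for each $t\in R$, and at most two with $t=v$.
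\end{proof}

We repair bounded errors in the degrees by a random greedy choice of the kind used by \citet{keevash}. The idea of covering a sparse leftover by a second, nearly disjoint set of blocks is from \citet{ferber}.

\begin{lemma}\label{repair}
Let $0<\beta\leq1$ and $3\ln n\leq\Delta\leq\beta^2n/(14w^2)$. Let $g$ be a $\Delta$-bounded function with nonnegative integer values. Suppose that each face in the support of $g$ has a list of at least $\beta n$ blocks containing it. Then there is a family $P$ of listed blocks such that $d_P=g$ on the support of $g$, $d_P\leq1$ elsewhere, and $d_P$ is $(6w\Delta/\beta)$-bounded.
\end{lemma}

\begin{proof}
Put $\eta=w\Delta/\beta$. Visit each face $T$ exactly $g(T)$ times, in any fixed order. Call a block in its list legal if none of its faces other than $T$ is in the support of $g$ or in a block chosen earlier. At each visit, choose a legal block uniformly at random. Abort as soon as some ridge lies in more than $3\eta$ chosen blocks. Until then, each ridge of $T$ lies in at most $\Delta+6\eta$ forbidden faces. So at most $7w\eta\leq\beta n/2$ listed blocks are illegal, and at least $\beta n/2$ are legal.

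Fix a ridge $R$. At most $\Delta$ visits have $T\supset R$. At any other visit, the chosen block can contain $R$ only if $|R\setminus T|=1$, and then it does so with conditional probability at most $2/(\beta n)$. There are at most $wn\Delta/2$ such visits. Indeed, for each $z\in R$, at most $n$ ridges contain $R\setminus\{z\}$, and every face containing $R\setminus\{z\}$ contains two of them. The contribution of these visits is therefore dominated by a binomial variable with mean at most $\eta$. By the Chernoff bound, it exceeds $2\eta$ with probability at most $e^{-\eta/3}\leq n^{-w}$. Since $\Delta\leq\eta$ and there are fewer than $n^w$ ridges, the process finishes with positive probability. The chosen blocks then form the required family.
\end{proof}

\begin{lemma}\label{completion}
Let $k\leq3n/4$ and $\Delta_*=n/(400w^3)$. Suppose that $B$ is a family such that $k-d_B$ is nonnegative and $\Delta_*$-bounded, and that some class $E$ contains at most $\Delta_*N/n$ blocks of $B$. Then $B$ is contained in a $k$-balanced family of each admissible size.
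\end{lemma}

\begin{proof}
Apply Lemma~\ref{repair} with $g=k-d_B$ and $\beta=1/5$, listing the blocks outside $B$. The family $B\cup P$ is $k$-balanced, and (\ref{average}) gives $w|P|\leq0.15N/w^2$. Hence
\[
kN\leq w|B\cup P|\leq\Bigl(k+\frac1{3w}\Bigr)N .
\]
Remove from $E$ the blocks that are in $B$ or have a face $T$ with $d_P(T)>0$. At most $w|P|$ blocks are of the latter kind. By Fact~\ref{classes} and (\ref{average}), the remaining family $E'$ satisfies
\[
\frac{w|E'|}N\geq1-\frac{2w}n-\frac1{400w^2}-\frac{0.15}w\geq1-\frac1{3w}.
\]
The blocks of $E'$ lie outside $B\cup P$, no two of them share a face, and all their faces have degree $k$ in $B\cup P$. Adding them one at a time keeps the family $k$-balanced and passes through every admissible size.
\end{proof}

\begin{lemma}\label{sparse}
Proposition~\ref{families} holds for $k\leq n^{0.95}$.
\end{lemma}

\begin{proof}
In this range the condition on $E$ in Lemma~\ref{completion} holds by averaging, because $d_B\leq k$ implies $|B|\leq kN/w\leq\Delta_*N$. If $k<25600w$, we apply that lemma to the union of any $k$ classes. So assume that $k\geq2K$, where $K=12800w$.

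A run of a proper subset of $\Z_n$ is a maximal set of consecutive residues in it. We claim that some permutation $\pi$ of $\Z_n$ has the following properties.
\begin{enumerate}
\item[(i)] For all $a,a'\in\Z_n$, at most $\ln n$ pairs $\{u,v\}$ satisfy both $u+v=a$ and $\pi(u)+\pi(v)=a'$.
\item[(ii)] If $1\leq|S|\leq n/2$, then $S$ or $\pi(S)$ has more than $|S|/100$ runs.
\end{enumerate}
Choose $\pi$ uniformly at random. The pairs with sum $a$ are disjoint. For $j=\lceil\ln n\rceil$, the probability that (i) fails is thus at most
\[
n^2\,\frac{(n/2)^j}{j!}\,(n-2j)^{-j}\leq\frac{n^2}{j!}=o(1).
\]
Property (ii) can fail only for sizes $s\geq100$. Specifying the starts and lengths of the runs shows that at most $(100en/s)^{s/100}(100e)^{s/100}$ sets of size $s$ have at most $s/100$ runs. As $\binom ns\geq(n/s)^s$, the probability that $\pi$ maps some such set to such a set is at most $[(100e)^{0.04}(s/n)^{0.98}]^s\leq(2/3)^s$. The sum over $s\geq100$ is below $1/2$, which proves the claim.

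Let $B$ be the union of the two families
\[
\{X:\sigma(X)\in\{0,\dots,k-K-1\}\}\quad\text{and}\quad\{X:\sigma(\pi(X))\in\{0,\dots,K-1\}\}.
\]
By (i), at most $kK\ln n$ blocks through any ridge belong to both. By Fact~\ref{classes}, $k-d_B$ is therefore nonnegative and $(wk+2kK\ln n)$-bounded. This bound is $O(n^{0.96}\ln n)$, whereas $\Delta_*\geq n^{0.97}/400$. Lemma~\ref{completion} gives a $k$-balanced $C\supseteq B$ of size $c$.

Consider a partition of the link of a ridge $R$ in $C$, with smaller side $S$. If $|S|\leq k/2$, each vertex of $S$ has at least $k/2\geq16w$ neighbors outside $S$. Otherwise $|S|>200w$. Suppose that $S$ has more than $|S|/100$ runs; if instead $\pi(S)$ does, the same argument applies to the second family. At least $|S|/50-2w\geq|S|/100$ pairs $\{u,u+1\}$ avoid $R$ and have exactly one point in $S$. Each has at least $K-1-w\geq K/2$ common neighbors $v$. Every path $u,v,u+1$ obtained in this way contains an edge leaving $S$, and an edge lies on at most four such paths. So at least $K|S|/800=16w|S|$ edges leave $S$.
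\end{proof}

For larger $k$, the deficiency $\delta_A$ is too large for Lemma~\ref{repair}. However, if $A$ is an interval, then $\delta_A(T)$ mostly depends only on the approximate positions of the points of $T$. We cancel it by solving an integer equation in these approximate positions.

\begin{lemma}\label{dense}
Proposition~\ref{families} holds for $n^{0.95}<k\leq3n/4$.
\end{lemma}

\begin{proof}
Choose a prime $p$ with $n^{1/7}\leq p\leq2n^{1/7}$. Put $m=p^2$, $D=w^2+1$ and $q=\lfloor kp/n\rfloor$, and write $(w-1)q=ap+b$ with $0\leq b<p$. Then $0\leq a<w$.

\emph{Step 1: the integer equation.} A line sum of a function on $\Z_m^{w-1}$ is its sum over one coordinate, the others being fixed. For a symmetric function $\mu$ on $\Z_m^w$, write $\Sigma\mu(\bt)=\sum_{j\in\Z_m}\mu(\bt,j)$. Let $I=\{0,\dots,qp-1\}\subset\Z_m$ and
\[
f(\bt)=\sum_{i=1}^{w-1}\one_I(t_i+t_1+\dots+t_{w-1}),\qquad\bt\in\Z_m^{w-1}.
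\]
Since $m$ is odd, all line sums of $f$ equal $(w-1)qp=am+bp$.

Fix any bijection from $\Z_m$ to $\F_p^2$, and let $(y_i,z_i)$ denote the image of the $i$th coordinate of a tuple. Fix also $J\subset\F_p$ with $|J|=b$. On $\Z_m^w$, let $\nu$ be the indicator of the conditions $\sum y_i=0$, $\sum z_i=0$ and $\sum y_iz_i\in J$. The first two conditions determine the last coordinate from the others, and hence
\[
\Sigma\nu(\bt)=\one_J\Bigl(\sum_{i=1}^{w-1}\gamma_iz_i\Bigr),\qquad\gamma_i=y_i+y_1+\dots+y_{w-1}.
\]
Define $h(\bt)$ by the same formula, with each vanishing $\gamma_i$ replaced by $1$. Summing first over $z_i$ shows that all line sums of $h$ equal $bp$. Thus $\psi=f-a-h$ is symmetric, has zero line sums, and satisfies $|\psi|\leq w$. Put
\[
\mu(\mathbf x)=\nu(\mathbf x)+\sum_{i:\,x_i=0}\psi(x_1,\dots,x_{i-1},x_{i+1},\dots,x_w).
\]
This is a symmetric integer-valued function with $|\mu|\leq D$. In $\Sigma\mu$, the term $i=w$ contributes $\psi$, while the terms $i<w$ contribute line sums of $\psi$. Therefore
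\begin{equation}\label{solution}
\Sigma\mu=f-a+(\Sigma\nu-h).
\end{equation}

\emph{Step 2: a nearly regular family.} Define $\ell:\Z_n\to\Z_m$ by $\ell(x)=\lfloor mx/n\rfloor\bmod m$. For a set $X$, let $\ell X$ be the tuple of the values $\ell(x)$, $x\in X$, in any order. The sets
\[
Q_i=\{\lceil jn/m\rceil+i:0\leq j<m\},\qquad1\leq i\leq2D,
\]
are disjoint. Let $Q$ be their union, and let $A$ consist of the $k-mD+a$ smallest elements of $\{0,\dots,n-1\}\setminus Q$. Let $B_1$ be the union of the disjoint families $C_A$ and
\[
B_\mu=\{X:\sigma(X)\in Q_i\text{ for some }1\leq i\leq D+\mu(\ell X)\}.
\]
Write $\approx$ between functions of a face $T$ whose difference is $O(wn/p)$-bounded. We claim that
\begin{align}
d_{C_A}(T)&\approx|A|-f(\ell T),\label{ap1}\\
d_{B_\mu}(T)&\approx mD+\Sigma\mu(\ell T),\label{ap2}\\
\Sigma\nu(\ell T)&\approx h(\ell T).\label{ap3}
\end{align}

For (\ref{ap1}), both $A$ and $\ell^{-1}(I)$ differ from $\{0,\dots,k-1\}$ in $O(n/p)$ points. For $t\in T$, the residue $\ell(\sigma(T)+t)-\ell(t)-\sum_{u\in T}\ell(u)$ lies in $\{0,\dots,w-1\}$. Let $Z$ consist of $A\mathbin\triangle\ell^{-1}(I)$ and the points $x$ with $\ell(x)$ within $w$ of $0$ or $qp$. Then $|Z|=O(n/p+wn/m)=O(n/p)$ and $|\delta_A(T)-f(\ell T)|\leq\delta_Z(T)$, so Fact~\ref{classes} gives (\ref{ap1}).

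For (\ref{ap2}), all but $m$ residues $x$ satisfy $\ell(x)=\ell(x+1)$, and for these $\ell(\lceil jn/m\rceil+x)=j+\ell(x)$ for every $j$. Suppose that $i-\sigma(T)$ is such a residue for all $1\leq i\leq2D$, and that $\delta_Q(T)=0$. Then each $Q_i-\sigma(T)$ avoids $T$ and is mapped bijectively onto $\Z_m$ by $\ell$. Hence $d_{B_\mu}(T)=\sum_j(D+\mu(\ell T,j))$, and (\ref{ap2}) is an equality. The supposition fails for at most $2Dm(w+1)$ faces through a ridge, and both sides of (\ref{ap2}) always lie in $[0,2Dm]$. The difference is thus $O(wD^2m^2)$-bounded, and $D^2m^2=O(n^{0.62})$.

For (\ref{ap3}), the sides differ only if some $\gamma_i$ vanishes. If $T=R\cup\{v\}$ with $R$ fixed, each $\gamma_i$ is an affine function, with slope $1$ or $2$, of the $y$-component of $\ell(v)$. This leaves at most $wp$ values of $\ell(v)$, and so $O(wn/p)$ points $v$.

Combining (\ref{solution})--(\ref{ap3}) gives $d_{B_1}\approx k$. Since $wn/p\leq n^{0.868}$, the function $d_{B_1}-k$ is $n^{0.87}$-bounded.

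\emph{Step 3: repair.} Put $K=8\lceil n^{0.6}\rceil$ and $A_0=\{2D+1,\dots,2D+K\}$. As $2D+K<n/m$, we have $A_0\subset A$. Apply Lemma~\ref{repair} to $g=\max(d_{B_1}-k,0)$ with $\Delta=n^{0.87}$ and $\beta=n^{-0.05}/2$, listing the blocks of $B_1\setminus C_{A_0}$. This is allowed, since each list has at least $k-K\geq\beta n$ blocks and $\beta^2n/(14w^2)\geq n^{0.88}/56$. For $B=B_1\setminus P$, the function $k-d_B$ is nonnegative and $O(n^{0.93})$-bounded. Moreover, $B$ misses the class of $n-1\notin A\cup Q$. Lemma~\ref{completion} gives a $k$-balanced family $C\supseteq B\supseteq C_{A_0}$ of size $c$.

\emph{Step 4: expansion.} In the link of $R$, a vertex $u$ is adjacent to all other vertices in $A_0-\sigma(R)-u$. Fix a partition of the link into two sides, and call $K/2$ consecutive residues a window.

Suppose that some window contains at least $K/8$ vertices from each side. Form $K/8$ disjoint pairs in it, each with one vertex from either side. Each pair has at least $K/2-w\geq K/4$ common neighbors. Each of the resulting paths of length two contains a crossing edge, and an edge lies on at most two of them. So there are at least $K^2/64\geq16wn$ crossing edges.

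Otherwise, every window has fewer than $K/8$ vertices from one side and at least $3K/8-w\geq K/4$ from the other. Shifting a window by one step changes these numbers by at most one, so the same side is the minority in all windows. Each vertex of that side then has at least $K/4\geq16w$ neighbors on the other side.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{families}]
Only the case $k>3n/4$ remains. Since $w\binom nw=(n-w+1)N$, the size $\binom nw-c$ is admissible for $k'=n-w-k<n/4$. Take a $k'$-balanced family of that size. Its complement is $k$-balanced and has $c$ blocks. In each link, a vertex on the smaller side of a partition has at least $k-n/2\geq16w$ neighbors on the other side.
\end{proof}

\subsection{Optimal Codes for Large $W$}\label{large}

We return to $k=\lfloor2W/w\rfloor+1$. The next lemma derives global expansion from expansion of the links, a principle that goes back to \citet{garland}.

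\begin{lemma}\label{orient}
Let $w\geq3$ and $k\geq3$. Every expanding $k$-balanced family $C$ with $|C|\leq M$ is $W$-light.
\end{lemma}

\begin{proof}
Let $S\subseteq C$ and $S'=C\setminus S$, put $s=\min(|S|,|S'|)$, and let $e(S,S')$ count the edges between $S$ and $S'$. We first show that $e(S,S')\geq ws$.

Let $\mathcal T$ be the set of faces with $d_S(T)>d_{S'}(T)$, and put $\tau=\min(|\mathcal T|,N-|\mathcal T|)$. Call an incidence $T\subset X\in C$ discordant if exactly one of $T\in\mathcal T$ and $X\in S$ holds. The number of discordant incidences is $\kappa=\sum_T\min(d_S(T),d_{S'}(T))$. Counting at each face gives
\begin{equation}\label{discord}
e(S,S')=\sum_Td_S(T)d_{S'}(T)\geq\frac{k\kappa}2,\qquad ws\leq(k+1)\tau+\kappa .
\end{equation}

Now count the pairs of faces $T\in\mathcal T$, $T'\notin\mathcal T$ whose union is a block of $C$. One of the two incidences with that block is discordant, so there are at most $w\kappa$ such pairs. On the other hand, suppose that $a_R$ of the faces through a ridge $R$ are in $\mathcal T$ and $b_R$ are not. The pairs with $T\cap T'=R$ are the crossing edges of the corresponding partition of the link. Also, $\sum_Ra_Rb_R$ is the number of edges of $J(n,w-1)$ leaving $\mathcal T$. By expansion and Fact~\ref{gap},
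\[
w\kappa\geq16w\sum_R\min(a_R,b_R)\geq\frac{16w}n\sum_Ra_Rb_R\geq16w\frac{|\mathcal T|(N-|\mathcal T|)}N\geq8w\tau .
\]
Hence (\ref{discord}) yields $ws\leq(k+9)\kappa/8\leq k\kappa/2\leq e(S,S')$.

Let $\chi(X)$ be the number of neighbors of $X$ in $C$ minus $2W$. Since $C$ is $k$-balanced, $|\chi|\leq w$ on $C$, and $\sum_{X\in C}\chi(X)\leq0$ by Proposition~\ref{upper}. Thus $\sum_{X\in S}\chi(X)\leq ws$, and
\[
2e(S)=2W|S|+\sum_{X\in S}\chi(X)-e(S,S')\leq2W|S| .
\]
The lemma follows from Fact~\ref{hakimi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}(b)]
Since $0<r<w$, (\ref{lambda}) shows that $wM/N=\lambda(2W/w)$ lies between $k+1/(2w)$ and $k+1-1/w$. For $n\geq w^{100}$ we have $w/N\leq1/(6w)$, and so
\begin{equation}\label{adm}
\lfloor M\rfloor\text{ and }\lceil M\rceil\text{ are admissible.}
\end{equation}
The hypotheses give $25600w\leq k\leq n-w$. Proposition~\ref{families} provides an expanding $k$-balanced family of size $\lfloor M\rfloor$. It is $W$-light by Lemma~\ref{orient} and optimal by Proposition~\ref{upper}.
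\end{proof}

\subsection{Optimal Codes for Small $W$}\label{small}

Fix $w\geq3$ and $W$ with $0<r<w$. We now assemble a code from pieces of bounded size, which may at first use any number of points. The \textbf{shadow} $\partial G$ of a family $G$ is the set of faces of its blocks.

\begin{definition}[Piece and charge]
A piece is a finite family $G$ of blocks in which every face of $\partial G$ has degree $k$ or $k+1$. We call these faces low and high, respectively. The charge of a block of $G$ is its number of high faces minus $r$.
\end{definition}

The charge of a block equals its number of neighbors in $G$ minus $2W$. Hence a piece without positive charges is $W$-light. The count behind (\ref{slack}), restricted to $\partial G$, shows that the total charge is $2(kw-W)(|G|-\rho|\partial G|)$.

Let $H$ consist of all transversals of $w$ disjoint sets, of which $r$ have size $k+1$ and the others have size $k$. It is a piece in which all charges are zero, so $|H|=\rho|\partial H|$. We use copies of $H$ to cancel opposite charges. The underlying exchange is the classical octahedral trade of \citet{graverjurkat}.

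\begin{lemma}\label{discharge}
For every piece $G$ of nonpositive total charge, there are a piece $G'$ without positive charges and an integer $j\geq0$ such that $|G'|=|G|+j|H|$, and the faces of $\partial G'$ are partitioned into one copy of $\partial G$ and $j$ copies of $\partial H$.
\end{lemma}

\begin{proof}
The $2^w$ transversals of $w$ disjoint pairs of points are the corners of a cube. Two corners that differ in a single pair are joined by a cube edge. We identify this edge with their common face and call the pair its direction. Each cube edge joins an even corner to an odd one. A standard coloring colors the edges of $r$ directions high and all the others low.

\emph{Trades.} Suppose that one or two even corners, the anchors, are blocks of the current piece, that no other corner is, and that the only cube edges in the shadow are those at the anchors. Suppose also that the cube edges are colored so that the colors at the anchors are the true ones and every other even corner has exactly $r$ high edges. Through each even corner that is not an anchor, attach a copy of $H$ in which the faces of that corner have the prescribed colors. All other points of the copy are new and used by no other copy. The shadows of these copies are disjoint from each other and from the old shadow, so we still have a piece. Now replace all even corners by all odd corners. This changes neither the number of blocks nor any degree. The anchors have disappeared, each odd corner has the charge given by the coloring, all other new blocks have charge zero, and the remaining old blocks keep their charges.

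When there is a single anchor $X$, of charge $\chi$, we pair each of its points with a new point. We start from a standard coloring that disagrees with the true colors at $X$ on exactly $|\chi|$ edges.

\emph{Splitting.} Reverse the colors of these $|\chi|$ edges and trade. This replaces the charge of $X$ by $|\chi|$ charges equal to the sign of $\chi$. We may therefore assume that all charges are in $\{-1,0,1\}$.

\emph{Moving.} Let $X$ have charge $\pm1$, let $i$ be the direction of the disagreeing edge, and let $i'$ be the direction of any chosen point $x\in X$. Follow a path from $X$ with the directions
\[
\begin{cases}
i&\text{if }i'=i,\\
i,\,i',\,i&\text{if $i$ and $i'$ have different standard colors},\\
i,\,i'',\,i'&\text{otherwise},
\end{cases}
\]
where $i''$ is any direction with the standard color opposite to that of $i$. Such a direction exists because $0<r<w$. Reverse the colors along the path. As they alternate, the inner corners still have $r$ high edges, and the last corner, which is odd, has as many as $X$. The trade thus moves the charge to a block that omits $x$ and consists of points of $X$ and new points. No other charge is created.

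A round of at most $w$ moves takes the charge to a block all of whose points were created in that round. Define the distance between points in the graph that joins two points if they lie in a common face of the shadow. Every face added during a round uses only points of the block at which the round started and points created in the round. After three consecutive rounds, all points of the charged block are therefore at distance at least three from all points that existed before these rounds.

\emph{Canceling.} If some charge is $+1$, then some block $X$ has charge $-1$. Move the positive charge for three rounds, to a block $Y$. Choose $x_1,x_2\in X$ such that both faces $X\setminus\{x_i\}$ are low, and $y_1,y_2\in Y$ such that both faces $Y\setminus\{y_i\}$ are high. This is possible because $w-r+1\geq2$ and $r+1\geq2$. In each of $X$ and $Y$, exactly $r-1$ of the other $w-2$ points are opposite a high face. Identify these $w-2$ points of $Y$ with those of $X$ by a bijection respecting this property.

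No block collapses, since identified points were at distance at least three. Suppose that two distinct faces of the shadow became equal. Then one of them, $T$, contains an identified point of $X$, and the other, $T'$, contains its partner in $Y$. By the distance condition, $T$ is disjoint from both $T'$ and $Y$. So all $w-1$ points of $T$ are among the $w-2$ identified points of $X$, which is impossible. Hence the numbers of faces and blocks, the degrees and the charges are preserved. Each copy of $\partial H$ remains a copy, as it has diameter at most two. So does the copy of $\partial G$, as the points of $Y$ were new.

Form a cube from the pairs $\{x_1,y_1\}$ and $\{x_2,y_2\}$, pairing each common point of $X$ and $Y$ with a new point. No face of the shadow meets both $\{x_1,x_2\}$ and $\{y_1,y_2\}$, so $X$ and $Y$ can serve as anchors. Take the standard coloring in which the first direction is high, the second is low, and the others agree with $X$ and $Y$. Reverse the colors on the path from $X$ to $Y$ that uses the first direction and then the second. Both anchors now have their true colors, and every other corner has $r$ high edges. The trade removes both charges.

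Repeating the cancellation removes all positive charges. Every trade adds equally many copies of $\partial H$ to the shadow and multiples of $|H|$ to the size, as required.
\end{proof}

\begin{proposition}\label{fixed}
Fix $w\geq3$ and $W$ with $w\nmid2W$. For all sufficiently large $n$, some set of $\lfloor M\rfloor$ vertices of $J(n,w)$ induces a subgraph of maximum degree at most $2W$.
\end{proposition}

\begin{proof}
Put $f=|\partial H|$. Fix $v\geq\max(n_1,w^{100},w+k)$ with $v\equiv w-1\pmod{f!\,(w-1)!}$. Then
\begin{equation}\label{congruence}
\binom{v-i}{w-1-i}\equiv1\pmod{f!},\qquad0\leq i\leq w-2 .
\end{equation}
Write $M_v=M(W,v,w)$, and let $t\geq1$. By Proposition~\ref{families} and (\ref{adm}), we can place $k$-balanced families of sizes $\lfloor M_v\rfloor$ or $\lceil M_v\rceil$ on $t$ disjoint sets of $v$ points so that their total size is $\lfloor tM_v\rfloor$. Their union is a piece of nonpositive total charge. Lemma~\ref{discharge} turns it into a piece $G_t$ without positive charges such that
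\[
|G_t|=\lfloor\rho|\partial G_t|\rfloor,\qquad|\partial G_t|\equiv t\pmod f .
\]

Let $H^*$ be the union of $G_{kw-W}$ and $H$ on disjoint point sets. Since $(kw-W)M_v$ is an integer, $|H^*|=\rho|\partial H^*|$. Let $1\leq i\leq w-2$. Then $\Deg_i(\partial H^*)$ divides $\Deg_i(\partial H)$, which divides $f!$. By Lemma~\ref{discharge} and (\ref{congruence}), the number of faces of $\partial H^*$ through an $i$-subset of one of the original $v$-sets is congruent to $1$ modulo $\Deg_i(\partial H)$. Therefore $\Deg_i(\partial H^*)=1$.

Given $n$, choose $1\leq t\leq f$ with $t\equiv N\pmod f$. Choose then $0\leq j<|\partial H^*|$ congruent to $(N-|\partial G_t|)/f$ modulo $|\partial H^*|$. Place $G_t$ and $j$ copies of $H$ on disjoint subsets of the $n$ points. They cover a bounded number of faces, and the number of uncovered faces is divisible by $|\partial H^*|$. By Fact~\ref{gklo}, the uncovered faces can be partitioned into copies of $\partial H^*$. Put a copy of $H^*$ on each of them. Different pieces have no face in common, so every block has at most $2W$ neighbors in their union. Every piece other than $G_t$ has exactly $\rho$ times as many blocks as faces, so the union has $\lfloor\rho N\rfloor$ blocks.
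\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}(a)]
Part (b) covers all $W\geq12800w^2$ once $n\geq\max(n_1,w^{100})$. For each of the finitely many remaining $W$, apply Proposition~\ref{fixed}, Fact~\ref{hakimi} and Proposition~\ref{upper}.
\end{proof}

\subsection{Arbitrary Class Proportions}\label{proportions}

For growing weights we let several points share a residue, as in the extended Bose-Rao construction of \citet{pahikkala}. The gain comes from bounding the typical number of neighbors of a block instead of the largest possible one.

\begin{proof}[Proof of Theorem~\ref{asymptotic}]
Put $x=2Wn/(w(n-w))$. By passing to subsequences, we may assume that $x\to\xi\in[0,\infty]$, and that $w$ is constant or tends to infinity. We use Fact~\ref{hakimi} throughout.

Case 1: $\xi=\infty$. Then $W\geq x/4\to\infty$. Fix $0<\varepsilon<1$, select each block independently with probability $(1-\varepsilon)x/n$, and discard the selected blocks with more than $2W$ selected neighbors. The number of selected neighbors is binomial with mean $(1-\varepsilon)2W$, so a selected block is discarded with probability $o(1)$. Hence $L\geq(1-\varepsilon-o(1))\frac xn\binom nw$. This suffices, since $\lambda(x)/x\to1$ and $\varepsilon$ is arbitrary.

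Case 2: $\xi<\infty$ and $w$ is constant. We may then take $W$ constant too, so that $\xi=2W/w$. If $w\nmid2W$, Theorem~\ref{exact} applies. Otherwise take the union of the $k=\lambda(\xi)$ largest classes, in which a block has at most $(k-1)w=2W$ neighbors.

Case 3: $\xi<\infty$ and $w\to\infty$. If $\xi=0$, take the largest class. Otherwise fix $0<y<\xi$ and write $y=j-1+\theta$ as in (\ref{lambda}). Form $\lfloor\theta n/(j+1)\rfloor$ disjoint cells of $j+1$ points, and split the remaining points into cells of size $j$ and at most one smaller cell. There are $m=n/\lambda(y)+O(1)$ cells, and $yn/2+O(1)$ pairs of points lie within a cell. Label the cells bijectively by $\Z_m$, and color each block by the sum of the labels of its points.

The number $Z(X)$ of neighbors of $X$ with the same color is the number of pairs within a cell that meet $X$ in exactly one point. For a uniformly random block,
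\[
\operatorname{E}Z=(y+o(1))\frac{w(n-w)}n,\qquad\text{whereas}\qquad2W=(\xi+o(1))\frac{w(n-w)}n .
\]
The values of $Z$ at adjacent blocks differ by at most $2j$, so Fact~\ref{gap} gives $\operatorname{Var}Z\leq2j^2w$. Since $w(n-w)/n\geq w/2$, Chebyshev's inequality shows that $Z\leq2W$ for $(1-o(1))\binom nw$ blocks. At least a fraction $1/m$ of these share a color, and they form a $W$-light code. Letting $y$ tend to $\xi$ proves the lower bound.

Finally, $\lambda$ is increasing, so the lower bound is at least $(1-o(1))(1-w/n)M$. If $W/w\to\infty$, both it and $M$ are asymptotic to $\frac{2W}{w(n-w)}\binom nw$.
\end{proof}

\section{Critical Values}\label{critical}

Let $w\leq n/2$, and let $U$ be the number of LPOCV errors of a deterministic and symmetric learning algorithm, with a tie counted as half an error. The null hypothesis is that the labeling is uniform among those of weight $w$. Each edge of the Johnson graph contributes a total of one error to its two ends, even in the case of a tie. So every set $S$ of labelings with $U\leq u$ has $e(S)\leq u|S|$. By Fact~\ref{hakimi}, ties do not change the worst case for integer $u$. Moreover, the proof of (\ref{slack}) does not use the integrality of $W$, which gives the following.

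\begin{corollary}\label{pvalue}
For every learning algorithm and every real $u\geq0$, the null probability of $U\leq u$ is at most $\lambda(2u/w)/(n-w+1)$. Hence
\[
\min\left(1,\frac{\lambda(2U/w)}{n-w+1}\right)
\]
is a valid $p$-value.
\end{corollary}

Together with Theorem~\ref{asymptotic}, this shows that for fixed $1/2<a<1$, the worst-case null probability of a cross-validated AUC of at least $a$ tends to $2(1-a)$ as $n\to\infty$, whatever the class proportion. A similar factor of two arises from the tournament argument of \citet{barber} for the jackknife+.

For $0<\alpha<1$, let $c(\alpha)$ be the largest integer $W$ with $L(W,n,w)<\alpha\binom nw$, or $-1$ if there is none. This is the best integer critical value valid for all algorithms. Define the computable value $c^*(\alpha)$ in the same way with $\lfloor M\rfloor$ in place of $L$.

\begin{corollary}\label{critvalues}
We always have $c(\alpha)\geq c^*(\alpha)\geq\frac12\bigl(\alpha w(n-w+1)-w\bigr)-1$. If $1/\alpha$ is an integer, then $c(\alpha)<\frac12\alpha w(n-w)$. If $w\geq3$ and $n\geq n_0(w)$, then $c(\alpha)\leq c^*(\alpha)+1$ for every $\alpha$.
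\end{corollary}

\begin{proof}
The first claim follows from Proposition~\ref{upper} and $\lambda(x)\leq x+1$. For the second we use the argument of \citet{lovasz}. Partition the vertices of $J(n,w)$ into $1/\alpha$ parts with the fewest edges inside the parts. No vertex has more than $\alpha w(n-w)$ neighbors in its own part, since otherwise moving it would reduce that number. The largest part is thus $W$-light whenever $2W\geq\alpha w(n-w)$. For the third claim, suppose that $c(\alpha)\geq c^*(\alpha)+2$. Then $L<\alpha\binom nw\leq\lfloor M\rfloor$ for two consecutive values of $W$. Both satisfy $2W<w(n-w)$, and at least one satisfies $w\nmid2W$, contrary to Theorem~\ref{exact}.
\end{proof}

For $n=200$, $w=100$ and $\alpha=0.05$, the inequality $\lambda(W/50)<5.05$ holds for $W\leq202$. Hence $202\leq c(\alpha)\leq249$, as stated in Example~\ref{introexample}.

\section{Discussion and Conclusions}\label{disc}

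We have determined the maximal size of a $W$-light code for every weight $w\geq3$ and all large lengths, unless $w$ divides $2W$. For these lengths, this fixes the critical values of the worst-case LPOCV test to within one error. The length thresholds are far beyond practical sample sizes, and we have not tried to optimize them. The $p$-value of Corollary~\ref{pvalue} and the first two estimates of Corollary~\ref{critvalues}, on the other hand, hold for every sample size.

Three questions remain open here. First, when $w$ divides $2W$, Remark~\ref{divisible} shows that the answer depends on the arithmetic of $n$. This case includes the classical problem $W=0$, for which we claim no improvement. Second, when $w$ is proportional to $n$ and $W=O(n)$, our bounds still differ by a factor of up to two, as the Johnson and Graham-Sloane bounds do for $W=0$. Third, it would be interesting to know whether a length polynomial in $w$ suffices in Theorem~\ref{exact} for small $W$ as well.

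\end{document}
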